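# Robust Mean Estimation for Noncommuting Observables at the Classical Rate

Claude

*Autonomous unpublished manuscript*

We consider estimating the expectations of $d$ observables, in Euclidean norm, from $n$ copies of an unknown quantum state, an $\eta$ fraction of which have been corrupted by an adversary. When the observables commute this is robust mean estimation, whose optimal error is of order $\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\eta\|\Sigma\|}$ for covariance matrix $\Sigma$. We prove that the same error is attainable for arbitrary observables, at constant confidence and given an upper bound on $\operatorname{tr}\Sigma$. The bound does not depend on $d$, on the dimension of the state, or on the norms of the observables. We also obtain the optimal dependence on $\eta$ under bounded $p$-th moments. The proof reduces the problem to one-dimensional robust estimation, through an operator inequality that merges a continuum of incompatible estimators into a single measurement.

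## 1 Introduction

Estimating the mean of a random vector from corrupted samples is a basic problem in learning theory. Suppose that the vector has covariance $\Sigma$ and that an adversary replaces $\eta n$ of $n$ samples. At constant confidence, the optimal Euclidean error is of order

$$\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\eta\|\Sigma\|}\tag{1}$$

[LM21; DKP20]. The adversary is charged only for the largest eigenvalue of $\Sigma$. Treating the coordinates separately gives $\sqrt{\eta\operatorname{tr}\Sigma}$ instead, which can be larger by a factor of $\sqrt d$.

In the quantum version of the problem we are given Hermitian matrices $O_1,\dots,O_d$ and copies of an unknown state $\rho$. The goal is to estimate the vector $\mu$ with entries $\mu_a=\operatorname{tr}(\rho O_a)$. State tomography and the estimation of correlation matrices both have this form. The covariance matrix is defined by letting $v^\top\Sigma v$ be the variance of $\sum_a v_aO_a$.

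If the $O_a$ do not commute, there is no random vector to sample. We can measure $\sum_a v_aO_a$ for one direction $v$, but doing so destroys information about other directions. Classical robust estimators work by searching the data for a direction in which something looks wrong, so they cannot be run here. One could first turn each copy into a classical sample by measuring it. This provably loses a factor that grows with the dimension, even without corruption (Section 5.1). We are left with the following question.

> Is the rate (1) attainable for arbitrary observables, or does incompatibility carry a dimension-dependent cost?

For any single direction the problem is classical and one-dimensional, which suggests a second question.

> Can one-dimensional robust estimators, each requiring a different measurement, be combined into one estimator of the whole vector?

We answer both questions positively. The precise statement is Theorem 5.1.

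**Theorem 1.1** (**Robust Estimation of Noncommuting Means, Informal**). *For any observables and any $T\ge\operatorname{tr}\Sigma$, there is a measurement on $n$ copies, an $\eta$ fraction of which may be corrupted, that with probability $0.99$ has error $O(\sqrt{T/n}+\sqrt{\eta\|\Sigma\|})$. If the $p$-th moments are bounded, then $\sqrt\eta$ improves to $\eta^{1-1/p}$.*

Both terms are optimal already for commuting observables. The result has three limitations.

- It concerns sample complexity. We do not claim that the measurement can be implemented efficiently.
- The estimator must be told $T$, although it needs no other information about $\Sigma$.
- For failure probability $\delta$, our first term is $\sqrt{T\log(1/\delta)/n}$. We do not obtain the additive, sub-Gaussian dependence on $\log(1/\delta)$ that is known classically.

### 1.1 Related Work

**Robust Mean Estimation.** Lugosi & Mendelson [LM19] gave a sub-Gaussian estimator assuming only a finite covariance, and later one that tolerates adversarial contamination [LM21]. Efficient robust estimation in high dimensions began with [DKKLMS16; LRV16]; see [DKP20] for rates of the form (1). Catoni & Giulini [CG17] obtained dimension-free bounds by averaging one-dimensional estimators over Gaussian perturbations of the direction. We use this PAC-Bayesian idea as well. All of these methods evaluate many projections of the same sample.

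**Robust and Agnostic Tomography.** Arulandu et al. [ADKL25] reduce agnostic tomography of product mixed states to the robust learning of product distributions. Robust guarantees are also known for bosonic Gaussian states [ACCLM26; Het26]. These results are for particular families of states. Aliakbarpour et al. [ABCL25] study tomography when the outcomes of single-copy measurements are corrupted. We are not aware of an earlier bound of the form (1), with $\eta>0$, for general observables.

**Measuring Incompatible Observables.** In local asymptotic estimation, incompatibility costs at most a factor of two in mean squared error [TAD20]. A Bayesian counterpart follows from the near-optimality of the square-root measurement [BK02; MLW25; ABR25]. This is the closest earlier work: together with a minimax argument, it gives our result for $\eta=0$ (Theorem 1.4). It provides no robustness, since one corrupted copy can make the mean squared error arbitrarily large. Shadow tomography [Aar18; BO21] and classical shadows [HKP20] control the largest coordinate error, in terms of the operator norms or shadow norms of the observables.

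### 1.2 Preliminaries

All Hilbert spaces are finite-dimensional, and no bound depends on their dimension. An *observable* is a Hermitian matrix, and $\preceq$ is the positive semidefinite order. We identify a scalar with the corresponding multiple of the identity. We write $X^{(i)}$ for $X$ acting on the $i$-th tensor factor.

A *measurement* is a finite family of operators $M_z\succeq0$ that sum to the identity. On a state $\omega$, it returns $z$ with probability $\operatorname{tr}(\omega M_z)$. The *effect* of an event is the sum of $M_z$ over the outcomes in that event.

We write $|v|$ for the Euclidean norm, $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, and $\|X\|$ for the spectral norm. For a tuple $X=(X_1,\dots,X_d)$ of observables and $u\in\mathbb R^d$, we define the observables

$$u\cdot X=\sum_a u_aX_a,\qquad |X-u|^2=\sum_a(X_a-u_a)^2 .$$

**Definition 1.2** (Bounded Moments). Let $\Sigma\succeq0$, $p\ge2$ and $\kappa\ge1$. A state $\rho$ with mean vector $\mu$ has *$(\Sigma,p,\kappa)$-bounded moments* if, for all $v\in\mathbb R^d$,

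$$\operatorname{tr}\big(\rho\,(v\cdot O-v\cdot\mu)^2\big)\le\|v\|_\Sigma^2,\qquad \operatorname{tr}\big(\rho\,|v\cdot O-v\cdot\mu|^p\big)\le\kappa^p\|v\|_\Sigma^p .$$

Every state has $(\Sigma,2,1)$-bounded moments when $\Sigma$ is its covariance matrix.

### 1.3 The Corruption Model

We allow a misspecified source and an adaptive adversary at the same time.

**Definition 1.3** ($\eta$-Corruption). A state $\omega$ on $n$ copies is an *$\eta$-corruption* of $\rho$ if there are a state $\rho'$ with $\frac12\|\rho-\rho'\|_1\le\eta$, and operators $\tau_S,\omega_S\succeq0$ indexed by the sets $S\subseteq[n]$ with $|S|\le\eta n$, such that

$$\sum_S\tau_S=\rho'^{\otimes n},\qquad\sum_S\omega_S=\omega,\qquad\operatorname{tr}_S\tau_S=\operatorname{tr}_S\omega_S\ \text{ for every }S .$$

Here $\operatorname{tr}_S$ is the partial trace over the copies in $S$. For example, the adversary may hold a purification of all the copies, measure it to choose $S$, and then act arbitrarily on the purification and the copies in $S$. For diagonal states this includes the classical adversary who inspects all the samples before replacing $\eta n$ of them.

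### 1.4 Techniques

We first build an "estimator" whose coordinates are noncommuting observables $A_1,\dots,A_d$, and for which the operator $|A-\mu|^2$ is small on corrupted states. The following theorem then turns it into a measurement. It is a minimax form of the bound in [MLW25; ABR25], and we prove it in Appendix B.

**Theorem 1.4.** *Let $A$ be a $d$-tuple of observables, $U\subset\mathbb R^d$ a nonempty compact set, and $\zeta>0$. There is a measurement with outcomes in $U$ such that*

$$\sum_z|z-u|^2M_z\preceq2|A-u|^2+\zeta\qquad\text{for all }u\in U .$$

The main task is to construct $A$. To each direction $g$ we assign an operator-valued weight, exponential in the one-dimensional estimate for that direction. We average these weights over a Gaussian $g$ with center $x$ to get a partition function $Z(x)$. Classically, the gradient of $\log Z$ would estimate the mean up to scaling.

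To show that a suitable noncommutative gradient does so too, we differentiate $\log Z$ in two ways. Adding one copy at a time, as in the analysis of exponential weights [CL06], shows that the gradient correlates with the mean. Increasing the variance of the Gaussian, as in heat-flow proofs of Gaussian entropy inequalities [Leh13], bounds the squared length of the gradient. The leading terms of the two bounds match, and this forces the gradient to be close to the mean. Operator concavity of the logarithm takes the place of the joint distribution that a classical proof would use.

This construction shrinks the error of a previous estimate by a constant factor. We repeat it on batches of geometrically increasing size, so that the last round dominates the total cost.

## 2 Lifting One-Dimensional Estimators

This section contains our main tool. It is a deterministic statement about operators and makes no reference to a state.

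Fix an integer $k\ge2$ and $\beta\in(0,1/8]$. Let $K=\beta k$, $\gamma=\mathcal N(0,I_d/K)$, and $\operatorname{clip}(z)=\max\{-8,\min\{8,z\}\}$. Below, $f_g$ should be thought of as an estimator of $\operatorname{clip}(g\cdot u)$ for an unknown vector $u$. It need not be linear in $g$.

**Theorem 2.1** (Lifting). *Let $(f_g)_{g\in\mathbb R^d}$ be a Borel family of observables on a space $\mathcal K$, with $\|f_g\|\le8$. For $|u|\le1$, define*

$$e_g=|f_g-\operatorname{clip}(g\cdot u)|,\qquad G_u=\frac1k\log\mathbb E_{g\sim\gamma}\exp\Big(\sum_{i=1}^{2k}e_g^{(i)}\Big),\qquad\Delta_u=G_u+\beta+\frac1K .$$

*There is a measurement on $\mathcal K^{\otimes2k}$, with outcomes in the unit ball, such that*

$$\sum_z|z-u|^2M_z\preceq10^5\,\Delta_u\qquad\text{for all }|u|\le1 .$$

### 2.1 The Construction

**Derivatives of the logarithm.** For $Z\succ0$ and Hermitian $Y$, let $R_s=(Z+s)^{-1}$ and

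$$\mathcal L_Z(Y)=\int_0^\infty R_sYR_s\,ds,\qquad\Gamma_Z(Y)=2\int_0^\infty R_sYR_sYR_s\,ds .$$

The first two derivatives of $\log$ at $Z$ in direction $Y$ are $\mathcal L_Z(Y)$ and $-\Gamma_Z(Y)$. If $Y$ and $Z$ commute, then $\mathcal L_Z(Y)^2=\Gamma_Z(Y)$. In general the left side can be much larger, so we use a substitute for $\mathcal L_Z$.

**Lemma 2.2.** *There is a linear map $\mathcal J_Z$ on Hermitian matrices, continuous in $Z$, such that $\mathcal J_Z(Z)=I$ and $\mathcal J_Z(Y)^2\preceq3\,\Gamma_Z(Y)$ for all $Y$.*

**The partition function.** For $t\in[0,1]$, let $\mathbb E_x$ denote expectation over $x\sim\mathcal N(0,(1-t)I_d/K)$, and let $\mathbb E_{g|x}$ denote expectation over $g\sim\mathcal N(x,tI_d/K)$. The marginal law of $g$ is $\gamma$ for every $t$. For $0\le j\le k$, let $\theta_j=j/k$ and

$$W_j(g)=\exp\Big(\beta\sum_{i\le j}f_g^{(i)}\Big),\qquad Z_j(x,t)=\mathbb E_{g|x}W_j(g),\qquad F_j(t)=\mathbb E_x\log Z_j(x,t).$$

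For $t>0$, let $Y_j=K^{-1}\nabla_xZ_j=t^{-1}\,\mathbb E_{g|x}[(g-x)W_j(g)]$.

We have $e^{-8K}\preceq W_j,Z_j\preceq e^{8K}$. Hence $\log Z_j$ is smooth for $t>0$, with bounded derivatives when $t$ is bounded away from zero. The components of $Y_j$ are $O(t^{-1/2})$ as $t\to0$.

Let $\operatorname{Sym}$ denote averaging over all permutations of the $2k$ tensor factors, and put

$$\operatorname{Avg}[\,\cdot\,]=\operatorname{Sym}\,\frac1k\sum_{j=0}^{k-1}\int_0^12t\;\mathbb E_x[\,\cdot\,]\,dt .$$

This is an expectation over a permutation, $j$, $t$ and $x$. Let $\bar\theta=\operatorname{Avg}[\theta_j]\ge1/4$ and $\chi=\operatorname{Avg}[\theta_j^2]$. Our estimator is

$$A_a=\bar\theta^{-1}\operatorname{Avg}\big[\mathcal J_{Z_j}(Y_{j,a})\big],\qquad a\in[d].$$

It does not depend on $u$. The next three lemmas hold for every $|u|\le1$. They are proved, along with Lemma 2.2, in Appendix C.

**Lemma 2.3** (Value). *For all $j$ and $t$, we have $-\Delta_u\preceq F_j(t)/K-\theta_j^2\,t|u|^2/2\preceq\Delta_u$.*

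**Lemma 2.4** (Length). *$\operatorname{Avg}\big[\sum_a\Gamma_{Z_j}(Y_{j,a})\big]\preceq\chi|u|^2+8\Delta_u$.*

**Lemma 2.5** (Correlation). *$\operatorname{Avg}\big[\theta_j\,\mathcal L_{Z_j}(u\cdot Y_j)\big]\succeq\chi|u|^2-164\Delta_u$.*

*Proof of Theorem 2.1.* By Fact A.1(c), $\Gamma_Z(Y-cZ)=\Gamma_Z(Y)-2c\mathcal L_Z(Y)+c^2$. Lemmas 2.4 and 2.5 therefore give

$$\operatorname{Avg}\Big[\sum_a\Gamma_{Z_j}(Y_{j,a}-\theta_ju_aZ_j)\Big]\preceq(\chi|u|^2+8\Delta_u)-2(\chi|u|^2-164\Delta_u)+\chi|u|^2=336\Delta_u .$$

Since $\mathcal J_Z(Z)=I$, we have $A_a-u_a=\bar\theta^{-1}\operatorname{Avg}[\mathcal J_{Z_j}(Y_{j,a}-\theta_ju_aZ_j)]$. Operator convexity of the square and Lemma 2.2 yield

$$|A-u|^2\preceq16\cdot3\cdot336\,\Delta_u .$$

Now apply Theorem 1.4 with $U$ the unit ball and $\zeta=\beta$, noting that $\beta\preceq\Delta_u$. □

## 3 Estimating a Single Direction

We next define the one-dimensional estimators that we will lift. For the rest of the paper, fix the universal constants

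$$\varepsilon_0=10^{-20},\qquad\beta=\varepsilon_0/5,\qquad\xi=\varepsilon_0/(30e^{16}),\qquad k_0=25/\varepsilon_0^2 .$$

We make no attempt to optimize them. Let $0<\eta\le\xi/8$. Let $\rho$ have $(\Sigma,p,\kappa)$-bounded moments with $\operatorname{tr}\Sigma\le T$, and let $\omega$ and $\rho'$ be as in Definition 1.3. Put

$$\alpha=\min\{\sqrt\eta,\ \kappa\eta^{1-1/p}\}.$$

Replacing $(p,\kappa)$ by $(2,1)$ if necessary, we assume that $\alpha=\kappa\eta^{1-1/p}$.

A *block* consists of $b\le\alpha^{-2}$ copies. Let $q=\lfloor\eta b/\xi\rfloor$, so that $8q\le b$. For $x\in\mathbb R^b$, let $\mathrm{TM}(x)$ be the mean of its entries after the $2q$ smallest and the $2q$ largest have been discarded. For a fixed $g$, the observables $g\cdot O^{(1)},\dots,g\cdot O^{(b)}$ commute, so we can define

$$\mathrm{TM}_g=\mathrm{TM}(g\cdot O^{(1)},\dots,g\cdot O^{(b)}).$$

Call $x\in\mathbb R^b$ *bad for $g$* if $|\mathrm{TM}(x)-g\cdot\mu|>10\|g\|_\Sigma/(\xi\sqrt b)$. We use two kinds of joint spectral projectors of the same $b$ observables.

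- For $S\subseteq[b]$, the projector $\Pi_g^S$ selects the outcomes that can be made bad by changing only entries in $S$. It acts trivially on the copies in $S$.
- The projector $\Pi_g^*$ selects the outcomes that can be made bad by changing at most $q$ entries.

The defining conditions are open in $(g,x)$, so these projectors are Borel in $g$. For $|S|\le q$ we have $\Pi_g^\emptyset\preceq\Pi_g^S\preceq\Pi_g^*$. The next lemma is the usual analysis of the trimmed mean; see Appendix D.1.

**Lemma 3.1.** *For every $g$, we have $\operatorname{tr}(\rho'^{\otimes b}\Pi_g^*)\le3\xi$.*

## 4 Halving the Error

Our algorithm permutes the $n$ copies uniformly at random and then measures disjoint *batches* of them. The adversary can correlate the batches, so we cannot treat them as independent. The following definition gives us a replacement for independence.

**Definition 4.1** (Tolerant Observable). An observable $\Delta\succeq0$ on a batch of $N$ copies is *tolerant* if there are observables $\Delta^*$ and $(\Delta^S)_{S\subseteq[N]}$ with the following properties.

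1. $0\preceq\Delta^*\preceq34$ and $\operatorname{tr}(\rho'^{\otimes N}\Delta^*)\le\varepsilon_0$.
2. $\Delta^S$ acts trivially on the copies in $S$, and $0\preceq\Delta^S\preceq\Delta^*$.
3. $\Delta\preceq\Delta^S+h(S)$, where $h(S)=32\min\{1,\varepsilon_0|S|/(\eta N)\}$.

Given $2\ell$ points, consider for each one the smallest ball around it that contains at least $\ell+1$ of the points. The procedure $\mathrm{Select}$ returns a point whose ball is smallest. Choosing an estimate that is close to most of the others goes back to Nemirovski & Yudin [NY83]; see also the populous estimator of Arbas, Ashtiani & Liaw [AAL23].

**Lemma 4.2.** *Fix $2\ell$ disjoint batches in the permuted order. Apply to each the same measurement, which may depend on earlier outcomes obtained from other copies. Let $\mathcal E$ be an event determined by those earlier outcomes. Suppose there are a fixed $a>0$ and a fixed tolerant $\Delta$ such that, on $\mathcal E$, the effect of $\{|\text{outcome}-\mu|>a\}$ is at most $36\cdot10^5\Delta$. Then the point $y'$ returned by $\mathrm{Select}$ satisfies*

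$$\mathbb P\big[\mathcal E\text{ and }|y'-\mu|>3a\big]\le e^{-\ell}.$$

We now define the measurement $\mathrm{Refine}(y,r,b,k)$ on a batch of $2k$ blocks of size $b$. It applies the measurement of Theorem 2.1 for the family

$$f_g=\operatorname{clip}\big((\mathrm{TM}_g-g\cdot y)/r\big),$$

obtains an outcome $z$, and returns $y+rz$. Its output is always within distance $r$ of $y$.

**Lemma 4.3.** *There is a universal constant $C_1\ge54/\varepsilon_0$ such that the following holds. Suppose that $b\le\alpha^{-2}$, $k\ge k_0$, and*

$$r^2\ge C_1\max\Big\{\frac T{bk},\ \frac{\|\Sigma\|}b\Big\}.$$

*Then there is a tolerant $\Delta$ such that, for every $y$ with $|y-\mu|\le r$, the effect of $\{|\mathrm{Refine}(y,r,b,k)-\mu|>r/6\}$ is at most $36\cdot10^5\Delta$.*

Both lemmas are proved in Appendix D.

## 5 Robustly Estimating the Mean

We can now assemble the estimator.

---
**Algorithm 1** Robust Mean of Noncommuting Observables

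**Input:** $n$ copies, observables $O$, and parameters $T,\eta,\alpha,\delta$.

1. Let $L\leftarrow\lceil\log(1/\delta)\rceil$. Let $s_{\max}$ be the largest integer with $22k_0L\,4^{s_{\max}}\le n$. Let $b^*$ be the largest power of $4$ that is at most $\alpha^{-2}$.
2. Permute the copies uniformly at random.
3. Measure each of $2(L+1)$ copies as in Theorem 1.4, with $A=O$, $\zeta=T$, and $U$ the set of mean vectors of all states. Apply $\mathrm{Select}$ to get $y_0$.
4. For $s=0,\dots,s_{\max}$:
   - Let $r_s\leftarrow2^{-s}\sqrt{C_1T}$, $\ b_s\leftarrow\min\{4^s,b^*\}$, $\ k_s\leftarrow k_04^s/b_s$, and $\ell_s\leftarrow L+2+s_{\max}-s$.
   - Apply $\mathrm{Refine}(y_s,r_s,b_s,k_s)$ to $2\ell_s$ unused batches. Apply $\mathrm{Select}$ to get $y_{s+1}$.
5. Return $\hat\mu=y_{s_{\max}+1}$.

---

**Theorem 5.1.** *There are universal constants $c,C>0$ such that the following holds. Let $O_1,\dots,O_d$ be any observables. Let $T>0$, $\eta\in(0,c]$, $\delta\in(0,1/2)$ and $n\ge C\log(1/\delta)$. Suppose that $\rho$ has $(\Sigma,p,\kappa)$-bounded moments with $\operatorname{tr}\Sigma\le T$. Then, on any $\eta$-corruption of $\rho$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

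$$|\hat\mu-\mu|\le C\left(\sqrt{\frac{T\log(1/\delta)}n}+\min\big\{\sqrt\eta,\ \kappa\eta^{1-1/p}\big\}\sqrt{\|\Sigma\|}\right).$$

*Proof.* **Number of copies.** The assumption on $n$ ensures that $s_{\max}\ge0$. The number of copies used is at most

$$2(L+1)+4k_04^{s_{\max}}\sum_{i\ge0}(L+2+i)4^{-i}\le22k_0L\,4^{s_{\max}}\le n .$$

**Initialization.** On $\rho$, the measurement in Line 3 has mean squared error at most $2\operatorname{tr}\Sigma+T\le3T$. Let $\Phi$ be the effect of an error larger than $r_0/3$. By Markov's inequality,

$$\operatorname{tr}(\rho'\Phi)\le27/C_1+\eta\le\varepsilon_0 .$$

Thus $\Phi$ is tolerant, with $\Delta^*=\Delta^\emptyset=\Phi$ and $\Delta^{\{1\}}=0$. By Lemma 4.2, $|y_0-\mu|\le r_0$ except with probability $e^{-L-1}$.

**Refinement.** Extend the definition of $r_s$ to $s=s_{\max}+1$. Let $s^*$ be the first $s\le s_{\max}$ with $r_s^2<4C_1\alpha^2\|\Sigma\|$, or $s_{\max}+1$ if there is none.

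We check that Lemma 4.3 applies in every round $s<s^*$. We have $r_s^2=C_1T/4^s\ge C_1T/(b_sk_s)$. If $b_s=4^s$, then $r_s^2\ge C_1\|\Sigma\|/b_s$ because $\|\Sigma\|\le T$. Otherwise $b_s=b^*>1/(4\alpha^2)$, and the same inequality holds because $s<s^*$.

Apply Lemma 4.2 with $\mathcal E=\{|y_s-\mu|\le r_s\}$ and $a=r_s/6$. For each $s<s^*$, this gives

$$\mathbb P\big[|y_s-\mu|\le r_s\text{ and }|y_{s+1}-\mu|>r_{s+1}\big]\le e^{-\ell_s}.$$

Hence $|y_{s^*}-\mu|\le r_{s^*}$ except with probability $e^{-L-1}+\sum_{i\ge0}e^{-L-2-i}\le\delta$.

**Conclusion.** The remaining rounds move the estimate by at most $\sum_{s\ge s^*}r_s\le2r_{s^*}$, so $|\hat\mu-\mu|\le3r_{s^*}$. If $s^*\le s_{\max}$, then $r_{s^*}^2<4C_1\alpha^2\|\Sigma\|$. Otherwise, the maximality of $s_{\max}$ gives $r_{s^*}^2<22k_0C_1TL/n$. □

If the moment condition holds with $\kappa=O(\sqrt p)$ for every $p$, then taking $p=\log(1/\eta)$ makes the second term $O(\eta\sqrt{\|\Sigma\|\log(1/\eta)})$.

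**Remark 5.2** (Optimality). For $p=2$, the term $\sqrt{\operatorname{tr}\Sigma/n}$ is the classical minimax rate without corruption. For the second term, let $v$ be a top unit eigenvector of $\Sigma$ and let $a=\alpha\sqrt{\|\Sigma\|}/(2\eta)$. Consider the point mass at $0$, and the distribution that moves mass $\eta$ from $0$ to $av$. Both have $(\Sigma,p,\kappa)$-bounded moments, and their total variation distance is $\eta$, so they can produce the same input. Their means differ by $\alpha\sqrt{\|\Sigma\|}/2$.

### 5.1 Applications

**Corollary 5.3** (Robust Tomography). *For $\eta\le c$, a $D$-dimensional state $\rho$ can be estimated from $n$ copies under $\eta$-corruption, with probability $0.99$, to Frobenius error $O(\sqrt{D/n}+\sqrt{\eta\|\rho\|})$.*

*Proof.* Let the $O_a$ be an orthonormal basis of the Hermitian matrices. Then $\sum_aO_a^2=D\cdot I$, so $\operatorname{tr}\Sigma\le D$. Also $\operatorname{tr}(\rho(v\cdot O)^2)\le\|\rho\|\,|v|^2$, so $\|\Sigma\|\le\|\rho\|$. □

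Without corruption, this gives trace distance $\varepsilon$ from $O(D^2/\varepsilon^2)$ copies. Adaptive single-copy measurements need $\Omega(D^3/\varepsilon^2)$ copies [CHLLS23]. Therefore no estimator that measures the copies one at a time can satisfy Theorem 5.1.

Our second application is to fermionic Gaussian states on $m$ modes. Without noise, their sample complexity is quadratic in $m$ [CFG+26]. The algorithm of [BMEL25] tolerates misspecification of order $\varepsilon/m$ at accuracy $\varepsilon$. For pure states, we keep the quadratic sample complexity at a corruption level that does not depend on $m$.

**Corollary 5.4.** *A pure fermionic Gaussian state of even parity can be learned to trace distance $\varepsilon$, with probability $0.99$, from $O(m^2/\varepsilon^2)$ copies under $c'\varepsilon^2$-corruption, where $c'>0$ is a universal constant.*

*Proof.* Take the observables $-ic_jc_l$ for $j<l$, where $c_1,\dots,c_{2m}$ are the Majorana operators. Their means are the entries of the correlation matrix $\Lambda$, and $\operatorname{tr}\Sigma\le2m^2$. Let $V$ be the antisymmetric matrix with upper entries $v$. By Wick's theorem and $\|\Lambda\|\le1$,

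$$v^\top\Sigma v=\tfrac12\big(\|V\|_F^2-\operatorname{tr}(V\Lambda V\Lambda)\big)\le2|v|^2 .$$

Theorem 5.1 thus estimates $\Lambda$ to Frobenius error $O(m/\sqrt n+\sqrt\eta)$. Rounding to the nearest correlation matrix of an even pure Gaussian state at most doubles this error. Finally, two such states satisfy $\|\psi-\phi\|_1\le\frac12\|\Lambda(\psi)-\Lambda(\phi)\|_F$ ([BMEL25], Theorem 1). □

## A Standard Facts

The functions $\log X$ and $X^\beta$, for $0<\beta<1$, are operator monotone and operator concave, and $X^2$ is operator convex [Bha07]. Moreover, $\Phi(\log X)\preceq\log\Phi(X)$ for every unital positive map $\Phi$ [Cho74]. We call this *Jensen's inequality*.

**Fact A.1.** *Let $Z,Z'\succ0$, let $Y$ be Hermitian, and let $c\in\mathbb R$.*

*(a) $\mathcal L_Z$ is a positive map and $\mathcal L_Z(Z)=I$.*

*(b) $\log Z'-\log Z\preceq\mathcal L_Z(Z'-Z)$.*

*(c) $\Gamma_Z(Y-cZ)=\Gamma_Z(Y)-2c\mathcal L_Z(Y)+c^2$.*

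*Proof.* Part (a) follows from the integral formula, and (b) is the tangent inequality for an operator concave function. For (c), differentiate $\log(e^{-cs}(Z+sY))=\log(Z+sY)-cs$ twice at $s=0$. This gives $\mathcal L_Z(c^2Z-2cY)-\Gamma_Z(Y-cZ)=-\Gamma_Z(Y)$. □

**Fact A.2.** *Let $H_g$ be a bounded Borel family of observables, and let $\nu,\nu'$ be nondegenerate Gaussian measures. Then $\log\mathbb E_\nu e^{H_g}\succeq\mathbb E_{\nu'}H_g-D_{\mathrm{KL}}(\nu'\,\|\,\nu)$.*

*Proof.* Write $\mathbb E_\nu e^{H_g}=\mathbb E_{\nu'}\exp(H_g-\log\frac{d\nu'}{d\nu})$ and use operator concavity of the logarithm. □

**Fact A.3.** *Let $w>0$ be a random scalar and $B\succ0$ a random matrix, both bounded above and away from zero. Let $\lambda=1/(1-\beta)$. Then $\mathbb E[wB^\beta]\preceq(\mathbb Ew^\lambda)^{1-\beta}(\mathbb EB)^\beta$.*

*Proof.* Write $wB^\beta=w^\lambda(B/w^\lambda)^\beta$, and apply operator concavity under the measure with density $w^\lambda/\mathbb Ew^\lambda$. □

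## B Proof of Theorem 1.4

Both sides of the claimed inequality are Lipschitz in $u\in U$, uniformly over measurements with outcomes in $U$. By passing to a fine net, it suffices to treat finite $U$ with $\zeta=0$.

By the minimax theorem, it is then enough to show the following. For any operators $(\sigma_u)_{u\in U}$ with $\sigma_u\succeq0$ and total trace one, there is a measurement with

$$\sum_{u,z}|z-u|^2\operatorname{tr}(\sigma_uM_z)\le2\sum_u\operatorname{tr}(\sigma_u|A-u|^2).\tag{B.1}$$

By continuity, we may assume that $\sigma=\sum_u\sigma_u$ is invertible. Take $M_z=\sigma^{-1/2}\sigma_z\sigma^{-1/2}$.

Fix a coordinate $a$, and let $Y=\sum_uu_a\sigma_u$ and $m_2=\sum_uu_a^2\operatorname{tr}\sigma_u$. Both marginals of the distribution $\operatorname{tr}(\sigma_uM_z)$ equal $(\operatorname{tr}\sigma_u)_u$. So coordinate $a$ contributes

$$2m_2-2\operatorname{tr}(Y\sigma^{-1/2}Y\sigma^{-1/2})$$

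to the left side of (B.1). Expanding $\|\sigma^{-1/4}Y\sigma^{-1/4}-\sigma^{1/4}A_a\sigma^{1/4}\|_F^2\ge0$ and then using Cauchy–Schwarz gives

$$\operatorname{tr}(Y\sigma^{-1/2}Y\sigma^{-1/2})\ge2\operatorname{tr}(YA_a)-\operatorname{tr}(\sigma^{1/2}A_a\sigma^{1/2}A_a)\ge2\operatorname{tr}(YA_a)-\operatorname{tr}(\sigma A_a^2).$$

The contribution is therefore at most $2\sum_u\operatorname{tr}(\sigma_u(A_a-u_a)^2)$. Summing over $a$ proves (B.1). □

## C Missing Proofs from Section 2

We fix $u$ and write $G=G_u$ and $\Delta=\Delta_u$. Let $B_g=\exp(\sum_{i\le2k}e_g^{(i)})$, so that $kG=\log\mathbb E_\gamma B_g\succeq0$. For a fixed $g$, all of the operators $f_g^{(i)}$ and $e_g^{(i)}$ commute, so scalar inequalities may be applied to them.

### C.1 Proof of Lemma 2.2

Let $\varphi(\lambda)=\frac3\pi\lambda^{-1/2}$ on $[1/3,3]$ and $\varphi=0$ elsewhere. Direct integration gives

$$\int\frac{\varphi(\lambda)}{1+\lambda}\,d\lambda=1,\qquad\int\varphi(\lambda)^2(1+\lambda)\,d\lambda=\frac9{\pi^2}\Big(2\log3+\frac83\Big)<6 .$$

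Put $V_s=Z^{-1}\varphi(sZ^{-1})$ and $\mathcal J_Z(Y)=\int_0^\infty V_sYR_s\,ds$. In an eigenbasis of $Z$ with eigenvalues $z_i$, this map multiplies the entry $Y_{ij}$ by

$$\int\frac{\varphi(\lambda)}{\lambda z_i+z_j}\,d\lambda .$$

The substitution $\lambda\mapsto1/\lambda$ shows that this factor is symmetric in $i$ and $j$. So $\mathcal J_Z(Y)$ is Hermitian. The factor is continuous in $(z_i,z_j)$ and equals $1/z_i$ when $i=j$. This gives continuity in $Z$ and $\mathcal J_Z(Z)=I$.

For a vector $\psi$, write $V_sYR_s\psi=(V_sR_s^{-1/2})(R_s^{1/2}YR_s\psi)$. By Cauchy–Schwarz,

$$\|\mathcal J_Z(Y)\psi\|^2\le\Big\|\int V_sR_s^{-1}V_s\,ds\Big\|\int\|R_s^{1/2}YR_s\psi\|^2\,ds .$$

The first factor equals $\int\varphi^2(1+\lambda)\,d\lambda<6$. The second equals $\frac12\langle\psi,\Gamma_Z(Y)\psi\rangle$. □

### C.2 Proof of Lemma 2.3

Write $\theta=\theta_j$, so that $\beta j=\theta K$. We use the inequality $(z-a)_+\le z^2/(4a)$ for $a>0$.

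**Lower bound.** Apply Fact A.2, shifting the mean of $g$ from $x$ to $x+\theta tu$. The divergence is $K\theta^2t|u|^2/2$. (For $t=0$ no shift is needed.) After averaging over $x$, the shifted $g$ has law $\gamma'=\mathcal N(\theta tu,I_d/K)$. Using $f_g\succeq\operatorname{clip}(g\cdot u)-e_g$, we get

$$F_j(t)\succeq\theta K\,\mathbb E_{\gamma'}\operatorname{clip}(g\cdot u)-\beta\,\mathbb E_{\gamma'}\log B_g-K\theta^2t|u|^2/2 .$$

Under $\gamma'$, the variable $g\cdot u$ has mean $\theta t|u|^2\le1$ and variance at most $1/K$. Hence

$$\mathbb E_{\gamma'}\operatorname{clip}(g\cdot u)\ge\theta t|u|^2-\mathbb E_{\gamma'}(g\cdot u-8)_+\ge\theta t|u|^2-1/K .$$

By Fact A.2 again, $\mathbb E_{\gamma'}\log B_g\preceq kG+D_{\mathrm{KL}}(\gamma'\,\|\,\gamma)\preceq kG+K/2$. Therefore

$$F_j(t)\succeq K\theta^2t|u|^2/2-1-KG-\beta K/2\succeq K\theta^2t|u|^2/2-K\Delta .$$

**Upper bound.** We have $W_j(g)\preceq w(g)B_g^\beta$, where $w(g)=\exp(\theta K\operatorname{clip}(g\cdot u))$. By Fact A.3 with $\lambda=1/(1-\beta)$,

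$$\log Z_j(x,t)\preceq\lambda^{-1}\log\mathbb E_{g|x}w^\lambda+\beta\log\mathbb E_{g|x}B_g .$$

By concavity, the last term averages over $x$ to at most $\beta kG=KG$. Since $\operatorname{clip}(z)\le\max\{z,-8\}$,

$$\mathbb E_{g|x}w^\lambda\le\mathbb E_{g|x}e^{\lambda\theta K\,g\cdot u}+e^{-8\lambda\theta K}\le2\exp\Big(\lambda\theta K\max\{x\cdot u,-8\}+\lambda^2K\theta^2t|u|^2/2\Big).$$

Also $\mathbb E_x\max\{x\cdot u,-8\}=\mathbb E_x(-x\cdot u-8)_+\le1/(32K)$, and $\lambda\le1+2\beta$. Therefore

$$F_j(t)\preceq\log2+\tfrac1{32}+K\theta^2t|u|^2/2+\beta K+KG\preceq K\theta^2t|u|^2/2+K\Delta .\qquad\square$$

### C.3 Proof of Lemma 2.4

Write $Z=Z_j$. It solves the heat equation $\partial_tZ=\frac1{2K}\sum_a\partial_a^2Z$. The variance of each coordinate of $x$ decreases at rate $1/K$. Also, $\partial_a^2\log Z=\mathcal L_Z(\partial_a^2Z)-\Gamma_Z(\partial_aZ)$. So for $0<t<1$,

$$F_j'(t)=\mathbb E_x\Big[\mathcal L_Z(\partial_tZ)-\frac1{2K}\sum_a\partial_a^2\log Z\Big]=\frac1{2K}\,\mathbb E_x\sum_a\Gamma_Z(\partial_aZ)=\frac K2\,\mathbb E_x\sum_a\Gamma_Z(Y_{j,a}).$$

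The function $F_j$ is bounded, and it is continuous at $t=1$. Integration by parts and Lemma 2.3 give

$$\int_0^12t\,\mathbb E_x\sum_a\Gamma_Z(Y_{j,a})\,dt=\frac4K\Big(F_j(1)-\int_0^1F_j(t)\,dt\Big)\preceq\theta_j^2|u|^2+8\Delta .$$

Average over $j$ and apply $\operatorname{Sym}$, which fixes $\Delta$. □

### C.4 Proof of Lemma 2.5

Fix $j<k$ and $t\in(0,1)$. We normalize the weights $W_j(g)$ with the derivative of the logarithm, as in the decoder of [BT23]. Define

$$Q(g)=\mathbb E\big[\mathcal L_{Z_j(x,t)}(W_j(g))\ \big|\ g\big],$$

where the expectation is over $x$ given $g$. This operator acts on the first $j$ factors. Fact A.1(a) and the bound $W_j(g)\preceq e^{16K}Z_j$ give

$$0\preceq Q(g)\preceq e^{16K},\qquad\mathbb E_\gamma Q(g)=I .$$

Since $\mathbb E_{g|x}\mathcal L_{Z_j}(W_j(g))=I$ and $\mathbb E_x[x\cdot u]=0$, the formula for $Y_j$ also gives

$$t\,\mathbb E_x\mathcal L_{Z_j}(u\cdot Y_j)=\mathbb E_\gamma[(g\cdot u)\,Q(g)].\tag{C.1}$$

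**Adding one factor.** The operator $Z_j$ acts trivially on factor $j+1$. So Fact A.1(b) yields

$$F_{j+1}(t)-F_j(t)\preceq\mathbb E_\gamma\big[Q(g)\otimes(e^{\beta f_g}-1)^{(j+1)}\big].$$

Because $\|\beta f_g\|\le1$,

$$\beta^{-1}(e^{\beta f_g}-1)\preceq f_g+64\beta\preceq g\cdot u+(-8-g\cdot u)_++e_g+64\beta .\tag{C.2}$$

We bound the contributions of the two middle terms on the right. Using $z_+\le e^{8Kz}/(8K)$,

$$\mathbb E_\gamma[(-8-g\cdot u)_+\,Q(g)]\preceq\frac{e^{16K}e^{-64K+32K}}{8K}\le\frac1K .$$

Next, $(X_g)\mapsto\mathbb E_\gamma[Q(g)\otimes X_g]$ is a unital positive map on families of operators acting on the factors $i>j$. By Jensen's inequality,

$$\mathbb E_\gamma\Big[Q(g)\otimes\sum_{i>j}e_g^{(i)}\Big]\preceq\log\mathbb E_\gamma\Big[Q(g)\otimes\exp\sum_{i>j}e_g^{(i)}\Big]\preceq\log\big(e^{16K}\,\mathbb E_\gamma B_g\big)=16K+kG .$$

The sum on the left has $2k-j\ge k$ terms, and they all have the same image under $\operatorname{Sym}$. Hence

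$$\operatorname{Sym}\,\mathbb E_\gamma[Q(g)\otimes e_g^{(j+1)}]\preceq G+16\beta .$$

Combining these bounds with (C.1) and (C.2), and using $G+80\beta+1/K\preceq80\Delta$, we get

$$\operatorname{Sym}\,t\,\mathbb E_x\mathcal L_{Z_j}(u\cdot Y_j)\succeq\beta^{-1}\operatorname{Sym}\big(F_{j+1}(t)-F_j(t)\big)-80\Delta .\tag{C.3}$$

**Summing over $j$.** By Lemma 2.3, $\operatorname{Sym}F_j(t)/K=\theta_j^2t|u|^2/2+E_j$ with $-\Delta\preceq E_j\preceq\Delta$. We have

$$\sum_{j<k}\theta_j\,\frac{\theta_{j+1}^2-\theta_j^2}2\ge\chi,\qquad\sum_{j<k}\theta_j(E_{j+1}-E_j)=\theta_{k-1}E_k-\frac1k\sum_{j=1}^{k-1}E_j\succeq-2\Delta .$$

Multiply (C.3) by $\theta_j/k$ and sum over $j<k$. This gives

$$\operatorname{Sym}\,\frac1k\sum_{j<k}\theta_j\,t\,\mathbb E_x\mathcal L_{Z_j}(u\cdot Y_j)\succeq\chi\,t|u|^2-82\Delta .$$

Multiplying by $2$ and integrating over $t$ proves the lemma. □

## D Missing Proofs from Sections 3 and 4

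### D.1 Proof of Lemma 3.1

Let $x\in\mathbb R^b$ be the outcomes of measuring $g\cdot O$ on $b$ copies of $\rho$. Translate so that $g\cdot\mu=0$. By the Chebyshev and Markov inequalities, with probability at least $1-2\xi$,

$$\Big|\frac1b\sum_ix_i\Big|\le\frac{\|g\|_\Sigma}{\sqrt{\xi b}},\qquad\Big(\frac1b\sum_i|x_i|^p\Big)^{1/p}\le\kappa\,\xi^{-1/p}\|g\|_\Sigma .$$

Suppose this holds, and let $x'$ differ from $x$ in at most $2q$ entries. The $i$-th order statistic of $x'$ lies between the order statistics $i-2q$ and $i+2q$ of $x$. So $\mathrm{TM}(x')$ lies between the mean of the $b-4q$ smallest entries of $x$ and the mean of its $b-4q$ largest entries. Since $b-4q\ge b/2$, Hölder's inequality gives

$$|\mathrm{TM}(x')|\le\frac{2\|g\|_\Sigma}{\sqrt{\xi b}}+2\Big(\frac{4q}b\Big)^{1-1/p}\kappa\,\xi^{-1/p}\|g\|_\Sigma\le\Big(\frac2{\sqrt{\xi b}}+\frac{8\alpha}\xi\Big)\|g\|_\Sigma .$$

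As $\alpha\le1/\sqrt b$, no such $x'$ is bad.

The outcome distributions on $\rho$ and $\rho'$ are within total variation distance $\eta$. Couple them entrywise. More than $q$ entries differ with probability at most $\eta b/(q+1)\le\xi$. So, except with probability $3\xi$, every vector within $q$ changes of the outcome on $\rho'^{\otimes b}$ is within $2q$ changes of an $x$ as above, and is not bad. □

### D.2 Proof of Lemma 4.2

Suppose at least $\ell+1$ outcomes are within $a$ of $\mu$. Each of them has a ball of radius $2a$ containing $\ell+1$ points. So the ball of the selected point has radius at most $2a$, and it contains one of these outcomes. Thus $|y'-\mu|\le3a$.

It remains to bound the probability that $\mathcal E$ holds and at least $\ell$ batches fail. The effects of the earlier outcomes act on other copies and sum to at most the identity. By a union bound, this probability is at most

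$$4^\ell\,(36\cdot10^5)^\ell\,\max\,\operatorname{tr}(\bar\omega\,\Delta^{\otimes\ell}),\tag{D.1}$$

where $\bar\omega$ is the randomly permuted state and the maximum is over the choice of $\ell$ batches.

Fix such batches $\mathcal B_1,\dots,\mathcal B_\ell$, each of size $N$. For a permutation $\pi$ and a set $S$, let $S_j=\pi(S)\cap\mathcal B_j$ and $H_j=h(S_j)$. Write $\omega_S^\pi$ and $\tau_S^\pi$ for the permuted operators. They give the same trace against any operator that acts trivially on $\pi(S)$. By Definition 4.1,

$$\operatorname{tr}(\omega_S^\pi\Delta^{\otimes\ell})\le\operatorname{tr}\Big(\omega_S^\pi\bigotimes_j(\Delta^{S_j}+H_j)\Big)=\operatorname{tr}\Big(\tau_S^\pi\bigotimes_j(\Delta^{S_j}+H_j)\Big)\le\operatorname{tr}\Big(\tau_S^\pi\bigotimes_j(\Delta^*+H_j)\Big).$$

Consider the following experiment. Draw $\pi$ uniformly, and independently draw $S$ with probability $\operatorname{tr}\tau_S$. Then measure $\Delta^*$ on each batch of the normalized state $\tau_S^\pi$, obtaining values $D_1,\dots,D_\ell$. The last display shows that

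$$\operatorname{tr}(\bar\omega\,\Delta^{\otimes\ell})\le\mathbb E\prod_j(D_j+H_j).$$

Since $\sum_S\tau_S=\rho'^{\otimes n}$, the $D_j$ are independent of one another, and $\mathbb ED_j^2\le34\varepsilon_0$.

Next, $H_j^2\le32^2\varepsilon_0|S_j|/(\eta N)$, and any $i$ distinct positions all lie in $\pi(S)$ with probability at most $\eta^i$. Hence $\mathbb E\prod_{j\in J}H_j^2\le(32^2\varepsilon_0)^{|J|}$ for every $J\subseteq[\ell]$.

Expanding the product and applying Cauchy–Schwarz to each term gives

$$\mathbb E\prod_j(D_j+H_j)\le\big(\sqrt{34\varepsilon_0}+32\sqrt{\varepsilon_0}\big)^\ell\le(38\sqrt{\varepsilon_0})^\ell .$$

With $\varepsilon_0=10^{-20}$, the quantity (D.1) is at most $e^{-\ell}$. □

### D.3 Proof of Lemma 4.3

Let $a=10/(\xi r\sqrt b)$. For a family $P=(P_g^{(i)})$ of projectors on the $2k$ blocks, each of which is $0$, some $\Pi_g^S$, or $\Pi_g^*$, define

$$\Delta[P]=\beta+\frac1K+\frac1k\log\mathbb E_\gamma\exp\Big(\sum_{i=1}^{2k}\min\big\{16,\ a\|g\|_\Sigma+16P_g^{(i)}\big\}\Big).$$

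For a fixed $g$ all of these projectors commute. Since the logarithm is operator monotone, $\Delta[P]$ is monotone in $P$. Let $\Delta=\Delta[\Pi^\emptyset]$, which does not depend on $y$.

Suppose $|y-\mu|\le r$, and let $u=(\mu-y)/r$. Since clipping is $1$-Lipschitz,

$$e_g\preceq\min\{16,\ |\mathrm{TM}_g-g\cdot\mu|/r\}\preceq\min\{16,\ a\|g\|_\Sigma+16\Pi_g^\emptyset\}.$$

These operators commute, so $\Delta_u\preceq\Delta$. By Theorem 2.1, the effect of $\{|z-u|>1/6\}$ is at most $36\cdot10^5\Delta$.

It remains to show that $\Delta$ is tolerant. Let $\Delta^*=\Delta[\Pi^*]$, so that $0\preceq\Delta^*\preceq34$.

**Properties 2 and 3.** Let $S$ be a set of copies in the batch, which has size $N=2kb$. Call a block *heavy* if it contains more than $q$ members of $S$. Define $\Delta^S=\Delta[P]$, where $P_g^{(i)}=0$ if block $i$ is heavy, and otherwise $P_g^{(i)}=\Pi_g^{S_i}$ with $S_i$ the part of $S$ in block $i$. Then $\Delta^S$ acts trivially on $S$, and $0\preceq\Delta^S\preceq\Delta^*$.

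If there are $H$ heavy blocks, then $\Delta\preceq\Delta^S+16H/k$. We have $H\le2k$ and $H\le|S|/(q+1)\le\xi|S|/(\eta b)$. Since $\xi\le\varepsilon_0$, it follows that $16H/k\le h(S)$.

**Property 1.** By Jensen's inequality and Lemma 3.1,

$$\operatorname{tr}(\rho'^{\otimes N}\Delta^*)\le\beta+\frac1K+\frac1k\log\mathbb E_\gamma\Big[e^{2ka\|g\|_\Sigma}\,(1+3\xi e^{16})^{2k}\Big].$$

As a function of the standard Gaussian vector $\sqrt Kg$, the quantity $\|g\|_\Sigma$ is $\sqrt{\|\Sigma\|/K}$-Lipschitz and has mean at most $\sqrt{T/K}$. Gaussian concentration gives

$$\log\mathbb E_\gamma e^{2ka\|g\|_\Sigma}\le2ka\sqrt{T/K}+2k^2a^2\|\Sigma\|/K .$$

Therefore

$$\operatorname{tr}(\rho'^{\otimes N}\Delta^*)\le\beta+\frac1K+6\xi e^{16}+\frac{20}{\xi\sqrt\beta}\sqrt{\frac T{bk\,r^2}}+\frac{200}{\xi^2\beta}\cdot\frac{\|\Sigma\|}{b\,r^2}.$$

Each of the first three terms is at most $\varepsilon_0/5$, by our choice of constants and because $k\ge k_0$. Each of the last two is at most $\varepsilon_0/5$ when $C_1$ is a sufficiently large universal constant. □
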